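# Censoring the Input: A Short Regret Proof for a Corrected PDW-CUCB Scheduler

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rosevin system of Zhang et al. chooses bitrates and CPU cores for edge super-resolution with a learning algorithm, PDW-CUCB. Its main theorem bounds the regret against an $\epsilon$-fraction of the offline optimum by $O((\tilde NRC\Delta_{max}+\lambda_{max})\sqrt T)$. We show that this is false for the algorithm as printed, and give a short proof after two one-line corrections, both necessary. The proof observes that the learner's run is exactly a run of the perfectly informed scheduler on a censored input. It uses only Hoeffding's inequality and the triangle inequality, and it removes the $\lambda_{max}$ term. We assume bounded i.i.d. outcomes with immediate feedback. We take $\epsilon$ to be the informed scheduler's worst-case competitive ratio, over history-dependent configuration menus and against an optimum that may decline chunks. As in the original proof sketch, there is a lower-order term that depends on a gap, and we show that it cannot be dropped.**

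## I. Introduction

An edge cluster can save bandwidth by fetching a video chunk at a low bitrate and enhancing it with super-resolution (SR). Rosevin [1] learns which bitrate and how many CPU cores to use for each of $\tilde N$ user groups, given $R$ bitrates and $C$ cores. Its algorithm, PDW-CUCB, prices cores according to the current load, ranks configurations by confidence bounds, and holds each decision for a window whose length grows linearly.

Theorem 1 of [1] concerns the quality of experience (QoE) over $T$ slots. Let $\epsilon$ be the competitive ratio that the algorithm would have with perfect estimates. The theorem asserts that the learner falls short of an $\epsilon$-fraction of the optimum by $O((\tilde NRC\Delta_{max}+\lambda_{max})\sqrt T)$, where $\Delta_{max}$ bounds the reward per slot and $\lambda_{max}$ bounds the penalty for a change in quality. The only argument we know is the sketch in [1]. It combines a window-counting lemma, the analysis of combinatorial UCB (CUCB) [2], a primal-dual ratio [3], and a separate charge for switching. A complete proof faces three **key challenges**:

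- *Errors propagate through prices.* One wrong choice changes the load and hence later prices, so the learner and an informed scheduler may drift apart for good.
- *Holding a configuration does not remove the penalty.* Independent qualities fluctuate inside a window, so the total penalty can be linear in $T$.
- *Late errors are long.* A poorly sampled configuration may be retried in a window of length about $\sqrt T$, whereas the sketch charges exploration to the earliest windows.

We make the following **technical contributions**.

First, we dispose of the first two challenges with one observation. Whenever the learner errs, delete every other configuration from the menu it was offered. On this censored input the informed scheduler repeats the learner's run exactly, including its prices and penalties. Only the offline optimum changes, and it loses at most $\Delta_{max}$ per erroneous chunk.

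Second, we count the erroneous chunks with the elementary UCB argument, allowing one extra window per configuration. For bounded i.i.d. outcomes and the worst-case ratio $\epsilon$ of Definition 1, the corrected algorithm has regret at most $12\epsilon\tilde NRC\Delta_{max}\sqrt T$ plus a gap-dependent multiple of $\ln T$. For fixed outcome distributions this implies the bound claimed in [1].

Third, we show why the statement needs adjusting. **We do not prove the theorem for the printed pseudocode, for which it is false.** Omitting either of our two corrections gives linear regret. Moreover, the gap term is needed, and $\epsilon$ cannot be replaced by the informed scheduler's ratio on the single input at hand.

## II. Related Work

**Confidence bounds with held decisions.** Our counting lemma adapts the UCB1 analysis of Auer et al. [4], which also underlies CUCB [2]. Changing menus are studied as sleeping bandits [5], and growing blocks are a standard way to limit switching [6]. An additive charge for samples not yet taken into account appears in work on delayed feedback [7]. Pairing an upper bound on reward with a lower bound on consumption is standard in bandits with knapsacks [8]. None of these devices is new here.

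**Competitive ratios with learning.** The closest work is that of Cheung et al. [9], who prove guarantees of the form $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}-\mathrm{REG}$ by carrying the learning error through a primal-dual proof for inventory balancing. Basu et al. [10] compare a UCB rule with its informed counterpart in a system with state. Vera and Banerjee [11] compensate an offline benchmark for each disagreement with the online policy, which resembles our last step. Applying a worst-case guarantee to a modified input is a familiar idea, though we have not seen this particular censoring. It lets us use $\epsilon$ only through its definition, with no dual solution and no comparison of two diverging runs.

## III. Problem Model

We use the model of [1] after its reduction to base-arms, and make its conventions explicit.

**Configurations and outcomes.** Each group $i\in[\tilde N]$ requests at most one chunk per slot, at times fixed in advance. It has $M\le 2RC$ configurations, and configuration $m$ uses $s_{i,m}\in\{0,\dots,C\}$ cores. Each of the $K=\tilde NM$ pairs $(i,m)$ is a *base-arm*.

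Serving a chunk produces a quality $q$, a latency $l\in[0,L_{max}]$ and a reward $\alpha q-\beta l\in[0,U_{max}]$. As in line 9 of the algorithm in [1], these are observed within the slot. They are independent of earlier slots, and their law depends only on $(i,m)$. Write $\mu_{i,m}$ and $l_{i,m}$ for the mean reward and mean latency, and let $\Delta_{max}\ge\max_{i,m}\mu_{i,m}$.

The QoE of a schedule is its total reward minus $\gamma|q-q'|$ for every two consecutively served chunks of the same request. Here $\gamma\ge0$, and $\lambda_{max}$ is the largest possible value of one such penalty.

**Windows, menus and prices.** Window $w=1,2,\dots$ has $w$ slots, following the text of [1]. The horizon $T$ ends in window $W$. Since $T\ge1+W(W-1)/2\ge W^2/4$, we have $W\le2\sqrt T$.

When window $w$ opens, each group receives a nonempty *menu* of configurations available during that window. Menus may depend on the history of choices and outcomes, as cache contents do. An *input* consists of the horizon, the requests and the rule that produces the menus.

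The scheduler also reads the number $y_w\in\{0,\dots,C\}$ of occupied cores, which is a function of the history. With $0<U_{min}\le U_{max}$, it sets the price

$$\sigma_w=\frac{U_{min}}2\left(\frac{2U_{max}}{U_{min}}\right)^{y_w/C}\le U_{max}.$$

**Offline optimum.** Given the realized menus, an offline schedule assigns each chunk a configuration from its menu or declines it, subject to the core capacity. Declining is the relaxation that the dual program of [1] uses, since its constraint (18) takes $\lambda_{i,j}\ge0$. The only property of the capacity constraint we need is that declining chunks preserves feasibility.

Let $V(x)$ be the expected QoE of a fixed schedule $x$, and let $\mathrm{OPT}$ be the largest $V(x)$ over feasible schedules. If the menus depend on the run, then $\mathrm{OPT}$ is random.

## IV. Design Logic and Proof Framework

### A. The Corrected Algorithm

The selection rule of [1] subtracts from a reward the price of the cores over the chunk's lifetime. At the price known when the window opens, the true *score* of a configuration is

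$$S_{i,m}=\mu_{i,m}-s_{i,m}\,\sigma_w\,l_{i,m}.$$

The *informed scheduler* gives each group a configuration of largest score on its menu and holds it for the window. This is PDW-CUCB with perfect estimates.

The learner instead keeps, for each base-arm, a sample count $\Theta_{i,m}$ and empirical means $\bar\mu_{i,m}$ and $\bar l_{i,m}$.

---

**Algorithm 1: PDW-CUCB, corrected**

For $w=1,2,\dots$:

1. Read the load and the menus, and compute $\sigma_w$.
2. For every base-arm, set $I_{i,m}=+\infty$ if $\Theta_{i,m}=0$. Otherwise set $\rho_{i,m}=\sqrt{3\ln w/(2\Theta_{i,m})}$ and
$$I_{i,m}=(\bar\mu_{i,m}+U_{max}\rho_{i,m})-s_{i,m}\sigma_w(\bar l_{i,m}-L_{max}\rho_{i,m}).$$
3. Give each group a configuration of largest index $I_{i,m}$ on its menu, breaking ties by a fixed rule.
4. Hold these choices for $w$ slots, updating counts and means after each chunk.

---

The infinite index supplies an initial value that [1] leaves unspecified. There are two corrections:

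- **(C1)** All confidence bounds are refreshed. Lines 11–12 of the printed algorithm refresh only the base-arm just played.
- **(C2)** The latency radius is subtracted. Line 12 adds it, which makes the index pessimistic about cost.

### B. Regret Analysis

A group *errs* in a window if its chosen configuration does not have the largest score on its menu. Let $B$ be the number of chunks that groups serve in windows where they err.

Let $\delta$ be the smallest positive difference between two scores of one group at one price, or $\infty$ if there is none. There are only $C+1$ prices, so $\delta>0$. This gap plays the role of $\Delta_{min}$ in the sketch of [1]. Put $D=U_{max}(1+CL_{max})$.

We use Hoeffding's inequality [12]: the average of $n$ i.i.d. variables in $[0,b]$ differs from its mean by more than $br$ with probability at most $2e^{-2nr^2}$.

**Lemma 1.** *On every input, Algorithm 1 satisfies $\mathbb E[B]\le 6K\big(\sqrt T+(D/\delta)^2\ln T\big)$.*

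*Proof.* Choices precede outcomes, so the successive samples of a base-arm are i.i.d. We extend each such sequence by independent copies.

Call $(i,w)$ *unlucky* if, for some $m$ and some $1\le n\le w^2/2$, the average of the first $n$ rewards or latencies of $(i,m)$ misses its mean by more than $U_{max}r$ or $L_{max}r$, respectively, where $r=\sqrt{3\ln w/(2n)}$. This has probability at most $M\cdot(w^2/2)\cdot4w^{-3}=2M/w$. A group has at most $w$ chunks in window $w$, so unlucky pairs contribute at most $2KW$ to $\mathbb E[B]$.

Now let $(i,w)$ be a pair that is not unlucky. Fewer than $w^2/2$ slots precede window $w$. Hence $S_{i,m}\le I_{i,m}$ for every $m$, and $I_{i,m}\le S_{i,m}+2D\rho_{i,m}$ whenever $\Theta_{i,m}\ge1$. If the group errs by choosing such an $m$, and $m^*$ has the largest score on the menu, then

$$S_{i,m}+\delta\le S_{i,m^*}\le I_{i,m^*}\le I_{i,m}\le S_{i,m}+2D\rho_{i,m}.$$

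Thus the chosen base-arm opens the window with $\Theta_{i,m}\le n_0:=6(D/\delta)^2\ln T$. This also holds if $\Theta_{i,m}=0$.

A base-arm serves at most $n_0+W$ chunks in windows that it opens with at most $n_0$ samples: at most $n_0$ before the last such window, and at most $W$ during it. Therefore $\mathbb E[B]\le 2KW+K(n_0+W)$, and $W\le2\sqrt T$ finishes the proof. □

The paper [1] describes $\epsilon$ in words, as the competitive ratio under perfect estimates. We make this precise as follows.

**Definition 1.** Fix the configurations and their outcome laws. A number $\epsilon\in(0,1]$ is a *competitive ratio* if the informed scheduler satisfies $\mathbb E[\mathrm{QoE}]\ge\epsilon\,\mathbb E[\mathrm{OPT}]$ on every input, however its ties are broken. The learner's regret on an input is

$$\mathrm{Regret}=\epsilon\,\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{QoE}].$$

**Theorem 1.** *In the model of Section III, let $\epsilon$ be any competitive ratio in the sense of Definition 1. On every input, Algorithm 1 satisfies*

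$$\mathrm{Regret}\le12\,\epsilon\,\tilde NRC\,\Delta_{max}\Big(\sqrt T+(D/\delta)^2\ln T\Big),$$

*and it takes $O(\tilde NRC)$ time per slot.*

Once $\sqrt T\ge(D/\delta)^2\ln T$, the regret is at most $24\tilde NRC\Delta_{max}\sqrt T$. This is the bound of [1] without its $\lambda_{max}$ term. The algorithm does not need to know $T$.

*Proof.* Define a *censored* input with the same horizon and requests. In each window, compute from the history the original menus and the learner's choices. If a group's choice is an error, offer that choice alone. Otherwise offer the original menu. These menus are functions of the history, so this is a valid input. Write $\mathrm{OPT}'$ for its optimum.

The learner's choice always has the largest score on the censored menu. Run the informed scheduler on the censored input with the same outcomes, breaking ties toward that choice. By induction on $w$, the two runs have the same history, and hence the same QoE. Definition 1 gives

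$$\mathbb E[\mathrm{QoE}]\ge\epsilon\,\mathbb E[\mathrm{OPT}'].\tag{1}$$

Next, fix the realized menus. Take an optimal schedule for the original menus, and decline the $B$ chunks whose menus were censored. The result is feasible for the censored menus. Each declined chunk forfeits at most $\Delta_{max}$ of expected reward. The penalty does not increase, because $|q-q''|\le|q-q'|+|q'-q''|$. Hence

$$\mathrm{OPT}'\ge\mathrm{OPT}-\Delta_{max}B.\tag{2}$$

By (1) and (2), $\mathrm{Regret}\le\epsilon\Delta_{max}\mathbb E[B]$. Now apply Lemma 1 with $K\le2\tilde NRC$.

Finally, a slot requires at most $K$ index evaluations and comparisons, and at most $\tilde N$ constant-time updates. □

**The accounting of the original sketch.** Expression (20) of [1] treats $\epsilon$ as a per-window approximation factor, as in CUCB, and charges $\lambda_{max}$ once per window. Lemma 1 also covers that reading, whether or not the optimum may decline chunks. In place of Definition 1, suppose that:

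- in every window and at every price, any score-maximizing choices collect at least $\epsilon$ times the mean reward that the optimal schedule collects on the same chunks;
- the learner's penalties total at most $\lambda_{max}$ per window.

Replacing each error by a score maximizer raises the mean reward by at most $\Delta_{max}B$, and the optimum's QoE is at most its reward. So $\mathrm{Regret}\le\Delta_{max}\mathbb E[B]+2\lambda_{max}\sqrt T$. For fixed outcome laws this is $O((\tilde NRC\Delta_{max}+\lambda_{max})\sqrt T)$.

## V. Counterexamples and Limits

Every example has one group, one chunk per slot and $\gamma=0$. Configurations that use a core have unit latency, and the load is the number of cores used in the preceding slot. Any desired rewards can be obtained by choosing the qualities.

### A. Both Corrections Are Necessary

**Proposition 1.** *For every $h\ge3$ there is an instance in which $\epsilon=1$ is a competitive ratio and $\mathrm{OPT}\ge h(T-2)$ for $T\ge3$, but the learner's expected QoE is at most $2T+h$ if (C1), (C2) or both are omitted.*

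So no fixed positive $\epsilon$ rescues the printed algorithm.

*Proof.* Configuration 1 uses no core, has latency $2h^2$ and earns 1. Configuration 2 uses one core and earns $h^2$ with probability $1/h$, and 1 otherwise. Its mean is $\mu=h+1-1/h$.

Take $U_{min}=1$, $U_{max}=h^2$, $L_{max}=2h^2$ and $C\ge\log_2(2h^2)$. Every price that occurs then lies in $[1/2,1]$. The informed scheduler takes configuration 2 whenever it is offered, so $\epsilon=1$.

Offer $\{2\}$ in window 1, $\{1\}$ in window 2, and both afterwards. The first two menus make the initial indices irrelevant. Clearly $\mathrm{OPT}\ge h(T-2)$.

With probability $1-1/h$ the first reward is 1. On this event, consider the index of configuration 2 until it is played again.

- Without (C1), its radius stays at the value from window 1, which is zero because $\ln1=0$. (We count the current sample in $\Theta$, since otherwise the printed update divides by zero.) Its index is $1-\sigma_w<1$.
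- With (C1) but without (C2), its index is $1-\sigma_w+h^2\rho(1-2\sigma_w)<1$.

Configuration 1 has index at least 1, so configuration 2 is never played again. After window 2, the expected reward per slot is therefore at most $(1-1/h)+\mu/h<2$. The first three slots earn $\mu+2$ in expectation, which gives the claim. □

### B. The Gap Term Is Necessary

**Proposition 2.** *For every large $T$ there is a two-configuration instance with $\epsilon=\Delta_{max}=1$ on which Algorithm 1 has regret at least $\frac1{10}\sqrt{T\ln T}$.*

*Proof.* Always offer two configurations that use no core and earn exactly $1$ and $1-\delta$, where $\delta=\sqrt{\ln T/T}$ and $U_{max}=1$. Suppose the worse one serves at most $T/10$ chunks.

Consider the last window $w$ in which the better one is chosen. When it opens, the better one has at least $0.9T-W\ge0.8T$ samples, so $w\ge\sqrt T$. The worse one has at most $0.1T$ samples. Its radius therefore exceeds that of the better one by at least

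$$\sqrt{\tfrac34\ln T}\,\Big((0.1T)^{-1/2}-(0.8T)^{-1/2}\Big)>\delta.$$

The worse one then has the larger index, a contradiction. So the regret exceeds $\delta T/10$. □

### C. A Single-Input Ratio Does Not Suffice

**Proposition 3.** *There is a fixed sequence of menus on which Algorithm 1 earns $T/6-O(\sqrt T)$ less than the informed scheduler.*

Thus the regret would be linear if $\epsilon$ were the informed scheduler's ratio on that input alone.

*Proof.* Let $C=1$, with unit latencies and deterministic rewards. Configuration $a$ uses no core and earns 1. Configurations $b,c,d$ use one core and earn $4,3,3$. With $U_{min}=3$ and $U_{max}=4$, the price is $3/2$ at load 0 and $4$ at load 1. On a menu consisting of $a$ and one other configuration, $a$ has the larger score exactly when the load is 1. The margin is always at least $1/2$.

For $w_0$ windows, offer singletons cycling through $a,c,b$ and ending with $b$. Then offer $\{a,d\}$ once. The informed scheduler takes $a$, while the learner takes the untried $d$. From then on, repeat the menus

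$$\{a,b\},\ \{a,c\},\ \{a,b\},\ \{a,c\},\ \{a,c\},\ \{a,b\}.$$

The informed scheduler cycles through $b,a,b,a,c,a$, whose rewards sum to 14. As long as the learner makes no further error, it cycles through $a,c,a,c,a,b$, whose rewards sum to 13.

The learner indeed makes no further error if $w_0$ is large. By induction, each of $a,b,c$ has $\Omega(w^2)$ samples when window $w$ opens. Each of their indices therefore exceeds the corresponding score by between $0$ and $8\rho<1/2$.

Window lengths within a cycle differ by at most 5, so the total difference is $T/6-O(W)$. □

## VI. Conclusion and Future Work

The regret bound of Rosevin fails for the printed PDW-CUCB. After two corrections it holds, without the $\lambda_{max}$ term, for bounded i.i.d. outcomes and the worst-case ratio of Definition 1, up to an unavoidable gap-dependent term. The proof counts the learner's errors and then presents its run as an informed run on a censored input.

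Like Theorem 1 of [1], our theorem takes $\epsilon$ as given and does not assert that the online choices respect the core capacity. Bounding $\epsilon$ when prices are frozen for whole windows, and enforcing the capacity within a window, are left for future work.
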